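# ON THE MARGINS OF GAUSSIAN REPRESENTATIONS OF SEPARATION GRAPHOIDS

Claude

*Autonomous unpublished manuscript*

The margin of a regular Gaussian vector representing the separation in a graph is the least absolute value of its nonzero partial correlations. It is asked which features of a given graph decide how large the margin can be. For vectors with nonnegative partial correlations and every connected graph on $n\ge3$ vertices, the logarithm of the best margin is determined, up to absolute constant factors, by $n$ and a coding problem on the induced paths. Without the sign restriction, a dichotomy is proved for the proper minor-closed classes of graphs. The best margins are at least inverse polynomial in $n$ if the class omits some chain of four-cycles, and exponentially small in the worst case otherwise. Almost all graphs have best margin $n^{-\Theta(\log n)}$, with or without the restriction. For some graphs, however, dropping it raises the best margin from exponentially small to at least inverse polynomial.

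*Keywords:* Gaussian graphical models, separation graphoids, partial correlation, strong faithfulness, M-matrices, induced paths, graph minors

*AMS Subject Classification:* 62H22, 15B48, 05C83

## 1. INTRODUCTION

The separation in an undirected graph $G$ can always be matched exactly by the conditional independences of a regular Gaussian vector. Lněnička and Matúš [12, Corollary 3] obtain such a representation from the matrix $A^{G,\varepsilon}$ that has ones on the diagonal, a small number $\varepsilon$ at the edges and zeros elsewhere. All required dependences are present in it, but those transmitted by long induced paths are exponentially weak. This paper asks when such weakness is an artefact of the construction and when it is forced by the graph. A representation is rated by its *margin*, the least absolute partial correlation between two variables given a set that does not separate them.

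A lower bound on the margin is the undirected form of the strong faithfulness assumption [18, 10]. It is known that almost all Gaussian distributions of a graphical model have positive margin [1], and that so do all totally positive ones with the given concentration graph [5], see also [2]. For directed acyclic graphs, the volume of the parameters with small margin is estimated in [17], and implications among small partial correlations are studied in [4]. These results do not say how large the margin of a given graph can be made.

The main result, Theorem 1 in Section 3, answers this up to a constant power for every connected graph, among the vectors with nonnegative partial correlations. The answer is a combinatorial parameter which counts the bits needed to give directions along an induced path. In Section 4 all regular Gaussian vectors are admitted, and the minor-closed classes with inverse polynomial margins are characterized by a single family of obstructions, see Theorem 2. In particular, trees have such margins and grids do not. Section 5 shows that negative partial correlations change the best margin by at most a constant power for almost all graphs, yet exponentially for some. A formula for the unrestricted margin of every individual graph is not obtained.

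## 2. PARTIAL CORRELATIONS AND MARGINS

Let $G$ be a simple graph on a set $N$ of $n\ge 2$ vertices. As in [12], a couple $(ij|K)$ consists of distinct $i,j\in N$ and $K\subseteq N\setminus ij$, and the separation graphoid $\langle G\rangle$ collects the couples in which $K$ separates $i$ from $j$. Induced paths have at least one edge, and the same symbol denotes a path and its vertex set. Logarithms are binary.

A *$G$-matrix* is a real positive definite matrix $P=(p_{i,j})_{i,j\in N}$ with $p_{i,j}=0$ for distinct nonadjacent $i,j$. Its entry at an edge $e$ is written $p_e$. The matrix is regarded as the inverse covariance, or concentration, matrix of a Gaussian vector, and $\rho_{ij|K}$ denotes the correlation of the variables $i$ and $j$ given those in $K$. It vanishes for $(ij|K)\in\langle G\rangle$.

Conditioning replaces $P$ by a principal submatrix, and marginalization by a Schur complement. Thus, for $U=N\setminus ijK$,

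$$\rho_{ij|K}=\frac{-b_{i,j}}{\sqrt{b_{i,i}\,b_{j,j}}}\qquad\text{where}\quad (b_{u,v})_{u,v\in ij}=P_{ij}-P_{ij,U}\,P_U^{-1}P_{U,ij}.\tag{1}$$

If $P$ is the Gram matrix of vectors $w_v$, $v\in N$, then $-\rho_{ij|K}$ is the cosine of the angle between $w_i$ and $w_j$ after projecting out the span of $\{w_v:v\in U\}$. *Rescaling*, the passage to $DPD$ with $D$ diagonal and invertible, preserves all $|\rho_{ij|K}|$.

**Definition 1.** The *margin* of a $G$-matrix is the minimum of $|\rho_{ij|K}|$ over $(ij|K)\notin\langle G\rangle$, the empty minimum being 1. The supremum of the margins of all $G$-matrices is $\lambda(G)$. The supremum over the *attractive* ones, whose off-diagonal entries are nonpositive, is $\lambda_+(G)$.

The attractive matrices describe the totally positive Gaussian vectors, equivalently those with all partial correlations nonnegative [11].

For an induced path $\gamma$ from $i$ to $j$ put $\rho_\gamma=|\rho_{ij|N\setminus\gamma}|$. As $P_\gamma$ is tridiagonal, Cramer's rule gives a special case of the path formula of [8],

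$$\rho_\gamma=\frac{\prod_{e\in\gamma}|p_e|}{\sqrt{\det P_{\gamma\setminus i}\,\det P_{\gamma\setminus j}}}\,.\tag{2}$$

If $P$ has unit diagonal, then

$$\rho_\gamma\ge\prod_{e\in\gamma}|p_e|,\qquad\text{and}\qquad\rho_\gamma\le\prod_{e\in\gamma}2|p_e|\quad\text{provided all }|p_e|\le\tfrac14\text{ on }\gamma.\tag{3}$$

The first bound follows from Hadamard's inequality. In the second one, the eigenvalues of $P_\gamma$ are at least $\frac12$.

**Lemma 1.** The margin of an attractive $G$-matrix is the minimum of $\rho_\gamma$ over the induced paths. The matrix can be rescaled to an attractive one with positive row sums.

*Proof.* Assume that the diagonal is unit. The matrix $I-P_U$ is nonnegative with eigenvalues below 1, so its spectral radius is below 1 by the Perron–Frobenius theorem. Hence $P_U^{-1}=\sum_{t\ge0}(I-P_U)^t$. It follows that, when $U$ grows in (1), the nonnegative number $-b_{i,j}$ does not decrease and $b_{i,i},b_{j,j}$ do not increase. Therefore $\rho_{ij|K}\ge\rho_\gamma$ for a shortest path $\gamma$ from $i$ to $j$ avoiding $K$, and this path is induced.

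By the same expansion the vector $h=P^{-1}\mathbf 1$ is positive. For $D=\operatorname{diag}(h)$, the vector of row sums of $DPD$ is $h$. $\square$

**Remark 1.** By (1), inverting $P$ and replacing $K$ by $N\setminus ijK$ changes only the sign of $\rho_{ij|K}$. The results on $\lambda(G)$ thus apply also to the duals of separation graphoids. Further, (2) does not depend on the signs of the entries $p_e$. Hence $\lambda_+(G)$ is also the supremum over the walk-summable $G$-matrices [14], which stay positive definite when each $p_e$ is replaced by $-|p_e|$. They include all strictly diagonally dominant $G$-matrices.

**Remark 2.** If the induced paths of $G$ have at most $L$ edges, then Lemma 1 and (3), applied to $A^{G,-1/n}$, give $\lambda_+(G)\ge n^{-L}$. Equal weights can be far from optimal. If 25 leaves are attached to an end of a path with $L$ edges, then positive definiteness of $A^{G,\varepsilon}$ forces $|\varepsilon|<\frac15$. Its margin is then at most $(2/5)^L$, to be compared with Corollary 2. For the decay of correlations in chains with equal weights see [15].

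## 3. THE ATTRACTIVE REPRESENTATIONS

**Definition 2.** A *toll system* on $G$ consists of vertex-disjoint paths covering $N$, called *highways*, and real numbers $\tau_e$ on the edges of $G$. Highways may be single vertices and need not be induced. Their edges are *free*, with $\tau_e=0$. Every other edge is a *toll edge*, with $\tau_e\ge1$. It is required that

$$\sum_{v\in Q}\ \sum_{\text{toll edges }e\ni v}2^{-\tau_e}\le1\qquad\text{for every highway }Q.\tag{4}$$

The toll $\tau(\gamma)$ of a path is the sum of $\tau_e$ over its edges. The infimum, over all toll systems, of the largest toll of an induced path is denoted by $\beta(G)$. It is zero if $G$ has no edges.

Condition (4) is Kraft's inequality. A traveller needs no instructions while following a highway, and the exits of each highway are named by a prefix code in which $e$ takes $\tau_e$ bits.

**Theorem 1.** For every graph $G$ on $n\geq 2$ vertices,

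$$\frac{\beta(G)-4}{12}\ \le\ \log\frac1{\lambda_+(G)}\ \le\ 14\,\beta(G)+\log(180\,n).$$

If $G$ is connected, then also $\lambda_+(G)\le(n-1)^{-1/4}$.

Three lemmas prepare the proof. The numbers $c_e=-p_e$ are treated in them as conductances of an electric network, cf. [3].

**Lemma 2.** For every toll system there exists an attractive $G$-matrix such that $\rho_\gamma\ge2^{-14\tau(\gamma)}/(180n)$ for all induced paths $\gamma$.

*Proof.* For a toll edge put $c_e=2^{-\tau_e}$. Let $m_v$ be $1/n$ plus the sum of $c_e$ over the toll edges at $v$. By (4), these numbers sum to at most 2 over any highway. For a free edge put $c_{uv}=1/(m_u+m_v)$. Define $P$ by $p_e=-c_e$ and $p_{v,v}=1/n+\sum_{e\ni v}c_e$. It is strictly diagonally dominant, and

$$p_{v,v}\le m_v+2/m_v\le6/m_v.\tag{5}$$

Let $\gamma$ lead from $i$ to $j$ and contain $h$ toll edges. Its free edges form at most $h+1$ segments. Consider one segment $\sigma$, with the set $J$ of interior vertices. Its resistance $R=\sum_{e\in\sigma}1/c_e$ is at most 4. Both free edges at a vertex of $J$ belong to $\sigma$. Hence $P_J=\Delta+M$, where $\Delta$ is the weighted Laplacian of $\sigma$ restricted to $J$ and $M=\operatorname{diag}(m_v)_{v\in J}$.

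By the matrix-tree theorem, $\det\Delta=R\prod_{e\in\sigma}c_e$. Moreover, $(\Delta^{-1})_{v,v}=R'R''/R\le1$, where $R'$ and $R''=R-R'$ are the resistances from $v$ to the ends of $\sigma$. Therefore

$$\det P_J\le\det\Delta\cdot\exp\operatorname{tr}(\Delta^{-1}M)\le30\prod_{e\in\sigma}c_e ,$$

which holds also when $J$ is empty.

Apply Fischer's inequality to both determinants in (2), with the sets $J$ and the remaining single vertices as blocks. By (5), $p_{i,i}$ and $p_{j,j}$ are at most $6n$. Any other remaining vertex $v$ is an end of a toll edge $e$ of $\gamma$, and so $p_{v,v}\le6/c_e$. Consequently,

$$\rho_\gamma\ge\frac1{6n\cdot30^{h+1}}\prod_{\text{toll }e\in\gamma}\frac{c_e^3}{36}=\frac1{180n}\prod_{\text{toll }e\in\gamma}\frac{c_e^3}{1080}\,.$$

It remains to use $1080\le2^{11\tau_e}$. $\square$

**Lemma 3.** Let $T$ be a positive definite tridiagonal matrix indexed by $0,\dots,L$, with $t_{a-1,a}=-c_a<0$ and row sums $\kappa_a\ge0$. Let $\rho$ be the correlation of the variables $0$ and $L$ under the concentration matrix $T$. Then there exist $x_1,\dots,x_L\ge0$ summing to $2\log(1/\rho)$ such that

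$$x_{l+1}+\dots+x_m\ \ge\ \log\Big(1+\frac{\kappa_l+\dots+\kappa_m}{c_a}\Big),\qquad0\le l<a\le m\le L.\tag{6}$$

*Proof.* Put $f_0=1$ and $f_a=\det T_{\{0,\dots,a-1\}}/(c_1\cdots c_a)$. Expansion of the determinants gives

$$t_{a,a}f_a=c_af_{a-1}+c_{a+1}f_{a+1},\qquad0\le a<L,\tag{7}$$

where the first summand is absent for $a=0$. Summing these equations,

$$c_a(f_a-f_{a-1})=\sum_{b<a}\kappa_bf_b,\qquad 1\le a\le L.\tag{8}$$

Thus $f$ is nondecreasing and $f_m\ge f_a\ge f_l\,[1+(\kappa_l+\dots+\kappa_{a-1})/c_a]$. The same construction from the other end provides a nonincreasing sequence $g$ with $g_L=1$ and $g_l\ge g_m[1+(\kappa_a+\dots+\kappa_m)/c_a]$. By (2), $\rho^{-2}=f_Lg_0$. The numbers $x_a=\log(f_a/f_{a-1})+\log(g_{a-1}/g_a)$ have the required properties. $\square$

**Lemma 4.** For every attractive $G$-matrix with positive margin there exists a toll system such that $\tau(\gamma)\le12\log(1/\rho_\gamma)+4$ for all induced paths $\gamma$.

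*Proof.* All conductances $c_e$ are positive, and by Lemma 1 the row sums can be assumed positive. At each vertex $v$ declare two edges of largest conductance *major*, or all edges if there are fewer. The other edges at $v$ are *minor* at $v$. Let $b_v$ be the least conductance of a major edge at $v$, and $\nu_v$ the total conductance of the minor ones. Write $\nu(Q)=\sum_{v\in Q}\nu_v$.

Let $F$ be the set of edges that are major at both ends. A path $Q$ with all edges in $F$ is *admissible* if it is a single vertex or if $\nu(Q)\le b_v$ for all $v\in Q$. For highways take a partition of $N$ into as few admissible paths as possible. For a toll edge $e$ and its end $v$ on a highway $Q$ put

$$\theta_{v,e}=\begin{cases}1/4&\text{if $e$ is major at }v,\\ c_e/(2\nu(Q))&\text{if $e$ is minor at }v.\end{cases}$$

Let $\tau_e$ be the larger of the two values $\log(1/\theta_{v,e})$. The first case occurs at most twice on each highway. Hence $\tau_e\ge1$ and (4) holds.

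Given an induced path $\gamma$, apply Lemma 3 to $P_\gamma$. Index the numbers $x$ by edges and write $x(\sigma)$ for their sum over a set $\sigma$ of edges. Since $\gamma$ is induced, the row sum $\kappa_v$ is at least the total conductance of the edges at $v$ that are not on $\gamma$.

An edge $e\in\gamma\setminus F$ is minor at one end at least. Let $v\in Q$ be any such end. At most one other edge at $v$ lies on $\gamma$, whence

$$\kappa_v+c_e\ge b_v+\nu_v\ge\max\{2c_e,\nu(Q)\}.$$

By (6) for the single edge $e$, both $x_e\ge1$ and $x_e\ge\log(\nu(Q)/c_e)$. It follows that

$$x_e\ge1\quad\text{and}\quad\tau_e\le2x_e\qquad\text{for }e\in\gamma\setminus F.\tag{9}$$

The other edges of $\gamma$ form maximal subpaths, called runs, in which every toll edge has toll 2. Take three successive toll edges of a run, and let $\sigma$ be the subpath that begins with the first and ends with the third. At each interior vertex of $\sigma$ the major edges are exactly its two edges on $\sigma$. Hence the interior $J$ of $\sigma$ consists of two whole highways joined by the middle toll edge. By minimality of the partition, $J$ is not admissible. Thus

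$$\sum_{v\in J}\kappa_v\ge\nu(J)>c_d$$

for some edge $d$ of $\sigma$, and (6) gives $x(\sigma)\ge1$.

Grouping the toll edges of a run $\pi$ into triples shows that there are at most $3x(\pi)+2$ of them, so $\tau(\pi)\le6x(\pi)+4$. By (9), there are at most $x(\gamma\setminus F)+1$ runs. Altogether,

$$\tau(\gamma)\le2x(\gamma\setminus F)+6x(\gamma\cap F)+4x(\gamma\setminus F)+4=6x(\gamma)+4,$$

and $x(\gamma)=2\log(1/\rho_\gamma)$. $\square$

**Proof of Theorem 1.** The two-sided bound follows from Lemmas 1, 2 and 4.

Let $G$ be connected and $P$ be attractive, with positive row sums and margin $\lambda>0$. For an induced path with $L$ edges, the sequence from the proof of Lemma 3 satisfies $f_L\le\lambda^{-2}$.

Let $uv$ be an edge of largest conductance. A shortest path from the set $\{u,v\}$ to another vertex has $\kappa_0\ge c_{uv}$, and then (8) gives $f_L\ge L+1$. Hence all distances from $u$ are at most $\lambda^{-2}$.

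Consider the random walk that steps from $y$ to a neighbour $z$ with probability $c_{yz}/p_{y,y}$ and dies with the remaining probability. By (7), $1/f_L$ is the probability of reaching the last vertex of an induced path from the first one without leaving the path. Choose a shortest path from $u$ to each vertex at a fixed positive distance from $u$. The corresponding events are disjoint, because each specifies the first vertex visited at that distance. Hence there are at most $\lambda^{-2}$ such vertices, and $n-1\le\lambda^{-4}$. $\square$

**Corollary 1.** For connected graphs on $n\ge3$ vertices, $\log(1/\lambda_+(G))$ lies between two positive absolute constant multiples of $\beta(G)+\log n$. In any class of graphs, $\lambda_+(G)\ge n^{-O(1)}$ holds if and only if $\beta(G)=O(\log n)$.

## 4. MARGINS IN MINOR-CLOSED CLASSES

No restriction on signs is imposed in this section. Minors are meant in the sense of graph theory, and a class is *proper* if it omits some graph.

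A *$k$-necklace* arises from a path by replacing each of $k$ chosen edges by two paths of length at least two, called *branches*, whose interior vertices are all new and distinct. The smallest one is the chain $H_k$ of $k$ four-cycles glued at opposite vertices. It has $3k+1$ vertices, and every $k$-necklace contracts to it.

**Theorem 2.** Let $\mathcal C$ be a proper minor-closed class of graphs.

(i) If some $H_k$ is not in $\mathcal C$, then there exists $c=c(\mathcal C)$ such that $\lambda(G)\ge\lambda_+(G)\ge n^{-c}$ for all $G\in\mathcal C$ on $n\ge2$ vertices.

(ii) Otherwise, the minima of $\lambda(G)$ and of $\lambda_+(G)$ over the graphs of $\mathcal C$ with at most $n$ vertices are both $2^{-\Theta(n)}$.

Each alternative rests on a lemma. In the first of them Lemma 1 is not available, and the weak dependence is found by conditioning on a set whose complement is not a path.

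**Lemma 5.** If $G$ contains a $k$-necklace as an induced subgraph, then $\lambda(G)^2\le2^{-\lfloor k/2\rfloor}$.

*Proof.* Let $P$ be a $G$-matrix, and condition on all vertices outside the necklace. Let $Z=\{0,\dots,L\}$ be the vertices of the original path, its $a$th edge joining $a-1$ and $a$. A branch with interior $J$ defines the positive semidefinite matrix $M^J=P_{Z,J}P_J^{-1}P_{J,Z}$, supported on the two ends of the branch. The variables in $Z$ have the tridiagonal concentration matrix

$$T=P_Z-\sum_J M^J .$$

Conditioning also on an interior $J$ adds $M^J$ to it.

If some $t_{a-1,a}$ vanishes, then so does the margin. Otherwise, by changes of signs and Lemma 1, rescale so that $t_{a-1,a}=-c_a<0$ and $T$ has row sums $\kappa_a>0$. Its quadratic form is then

$$\sum_a\kappa_ay_a^2+\sum_ac_a(y_{a-1}-y_a)^2 .$$

If the $a$th edge was replaced, then $p_{a-1,a}=0$. The off-diagonal entries of the matrices of its two branches thus sum to $c_a$. Select a branch whose matrix $\left(\begin{smallmatrix}\alpha&\mu\\ \mu&\alpha'\end{smallmatrix}\right)$ has $\mu\ge c_a/2$. Then

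$$c_a(y-z)^2+\alpha y^2+2\mu yz+\alpha'z^2\ \ge\ c_a\max\{y^2,z^2\}.\tag{10}$$

Indeed, subtracting $c_az^2$ from the left-hand side leaves a form with nonnegative diagonal and determinant

$$(\alpha\alpha'-\mu^2)+c_a\alpha'+c_a(2\mu-c_a)\ge0,$$

and the case of $c_ay^2$ is symmetric.

Group the replaced edges into $\lfloor k/2\rfloor$ successive pairs. In each pair, condition on the interior of the selected branch of one edge, namely an edge with the larger $c_a$. The vertices $0$ and $L$ remain connected.

Consider a pair $a<b$ in which $a$ was chosen, so $c_a\ge c_b$. The concentration form of the variables $a,\dots,b$ is obtained by minimizing the new quadratic form over the other variables. It has the conductances $c_{a+1},\dots,c_b$ and nonnegative row sums. By (10), the row sum at $a$ is at least $c_a\ge c_b$. Lemma 3 shows that the squared correlation of the variables $a$ and $b$ is at most $\frac12$. If $b$ was chosen, the same holds for the variables $a-1$ and $b-1$.

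The intervals obtained from different pairs share no edge. Since correlations multiply along a Gaussian Markov chain, the squared correlation of $0$ and $L$ is at most $2^{-\lfloor k/2\rfloor}$. $\square$

The next proof uses the following theorem of Huynh, Joret, Micek, Seweryn and Wollan [7]. *For every $m$ there exists $h$ such that each graph without the $2\times m$ grid as a minor has a proper vertex colouring with at most $h$ colours in which every 2-connected subgraph has a colour that occurs in it exactly once.* The heavy vertices below come from the tree decomposition into paths of [16].

**Lemma 6.** For every $k$ there exists $C$ such that $\beta(G)\le C\log n$ whenever $G$ has at most $n$ vertices, $n\ge2$, and contains no $k$-necklace as a subgraph.

*Proof.* The $2\times2k$ grid contains a $k$-necklace. Its degrees are at most three, so a graph having it as a minor contains a subdivision of it, and hence a $k$-necklace. Thus $G$ has a colouring as above, with the number of colours bounded in terms of $k$.

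The proof is by induction on the largest number of colours on a block, bridges included. If this number is at most one, there are no edges. Components can be treated separately, so let $G$ be connected. In each block $B$ choose a vertex $z_B$ whose colour is unique in $B$.

*A tree on the vertices.* Fix a root $r$, and let $r_B$ be the vertex of $B$ nearest to $r$. Each $v\ne r$ lies in exactly one set $B\setminus r_B$, and this $r_B$ is called the parent of $v$. A rooted tree on $N$ results, not necessarily a subgraph of $G$. Let $s_v$ count the descendants of $v$, including $v$. A vertex $v$ with parent $u$ is *heavy* if $s_v>s_u/2$. No vertex has two heavy children.

An edge of $G$ is *vertical* if it joins a vertex to its parent. Any other edge lies inside some $B\setminus r_B$, and it is *special* if it contains $z_B$ or a heavy vertex. Let $G'$ consist of the vertices that are not heavy and the edges that are neither vertical nor special. Each nontrivial component of $G'$ lies in some $B\setminus\{r_B,z_B\}$. The induction hypothesis therefore provides a toll system $\tau'$ on $G'$ in which all induced paths have toll at most $C'\log n$.

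*The toll system.* Keep the highways of $\tau'$. Add as highways the maximal paths formed by heavy vertices and vertical edges. For $u$ on a highway of the first kind, let $t(u)$ be the common parent of the vertices of this highway, with $t(r)=r$. For the second kind, let $t(u)$ be the parent of its top vertex. On the toll edges put

$$\tau_e=\begin{cases}2+\tau'_e&\text{if $e$ belongs to }G',\\ 2+2\log n&\text{if $e$ is special},\\ 2+\log(s_{t(u)}/s_v)&\text{if $e$ joins $v$ to its parent }u.\end{cases}$$

The edges of each of the first two types contribute at most $\frac14$ to (4). The vertical toll edges leading down from a highway end at vertices with disjoint sets of descendants, all below the vertex $t(u)$ of this highway. They contribute at most $\frac14$. The vertical toll edges leading up start at siblings, or at the top vertex only, and also contribute at most $\frac14$. Hence (4) holds.

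*Vertical tolls.* Let $u_1v_1,\dots,u_qv_q$ be the vertical toll edges on a descending path of the tree, listed from the root. Each has an end that is not heavy. Apart from $r$, the path has at most $\log n$ such vertices, so $q\le2\log n+1$. The vertex $t(u_a)$ is a descendant of $u_{a-1}$, whence $s_{t(u_a)}\le s_{v_{a-2}}$ for $a\ge3$. By telescoping, the total toll of these edges is at most $2q+2\log n\le8\log n$.

*Induced paths.* An induced path $\gamma$ meets each block in a subpath, if at all. Suppose its only edge in $B$ is vertical, with the lower end $v$. All edges leaving the set of descendants of $v$ belong to $B$, so one end of $\gamma$ is a descendant of $v$. All edges of this sort thus lie on two descending paths of the tree, and their total toll is at most $16\log n$.

At most $k$ further blocks contain edges of $\gamma$. To see this, suppose first that $\gamma$ has two or more edges in $B$. Then $B$ is 2-connected and the ends of the subpath are not adjacent, so they are joined in $B$ by two internally disjoint paths of length at least two. As $k$ such blocks would produce a $k$-necklace, there are at most $k-1$ of them. Suppose next that $\gamma$ has a single edge in $B$, which is not vertical. Then $\gamma$ avoids $r_B$, and its vertices of least depth in the tree lie in $B\setminus r_B$. This determines $B$.

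In each of these further blocks, at most six edges of $\gamma$ contain $r_B$, $z_B$ or the heavy child of $r_B$. Each has toll at most $4\log n$. The other edges form at most four induced paths of $G'$, on which $\tau\le3\tau'$. Therefore

$$\tau(\gamma)\le\big(16+k(24+12C')\big)\log n,$$

which completes the induction. $\square$

**Proof of Theorem 2.** If $H_k\notin\mathcal C$, then no graph of $\mathcal C$ contains a $k$-necklace, and (i) follows from Lemma 6 and Theorem 1.

In (ii), the upper bound follows from Lemma 5 applied to $H_k$ with $k=\lfloor(n-1)/3\rfloor$. For the lower bound, make every vertex a highway and put $\tau_{uv}=\log(\deg u+\deg v)$. The toll of a path is at most twice the sum of the degrees of its vertices, so $\beta(G)$ is at most four times the number of edges of $G$. This number is $O(n)$ in a proper minor-closed class [13], and Theorem 1 applies. $\square$

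**Corollary 2.** There exists $c$ such that every tree on $n\ge2$ vertices satisfies $n^{-c}\le\lambda(G)\le(n-1)^{-1/4}$. The $2\times m$ and $m\times m$ grids satisfy $\lambda(G)=2^{-\Theta(n)}$, where $n$ is the number of vertices.

*Proof.* On a tree every $G$-matrix becomes attractive after changes of signs, so Theorems 1 and 2(i) apply. Grids are planar, and their lower bound comes from Theorem 2(ii).

In the $2\times m$ grid, delete one vertex from every third column, alternately the upper and the lower one. What remains contains an induced necklace with $\Omega(m)$ cycles. In the square grid, place such strips with an empty row between successive ones, and join them alternately along the left and right border. This gives an induced necklace with $\Omega(m^2)$ cycles. Lemma 5 provides the upper bounds. $\square$

## 5. THE ROLE OF SIGNS

Theorem 2 does not distinguish between $\lambda$ and $\lambda_+$. Neither do typical graphs, up to a constant power.

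**Theorem 3.** All but a fraction $o(1)$ of the graphs on $n$ labelled vertices satisfy

$$n^{-3\log n}\le\lambda_+(G)\le\lambda(G)\le n^{-(\log n)/33}.$$

*Proof.* Let $G$ be uniformly random. The expected number of induced paths on $q$ vertices is at most $n^q2^{-q(q-1)/2}$, which tends to zero for $q=\lceil3\log n\rceil$. The lower bound follows from Remark 2.

Put $L=\lfloor\frac14\log n\rfloor$. Let $Y$ have the entry $-1$ at distinct nonadjacent pairs and $1$ elsewhere. With probability tending to one, the largest eigenvalue of $Y$ is at most $3\sqrt n$ [6]. By Chernoff's bound and the union bound, with probability tending to one also the following holds. For all distinct $v_0,\dots,v_a$ with $a<L$, at least $n^{3/4}/2$ further vertices are adjacent to $v_a$ and to none of $v_0,\dots,v_{a-1}$. Fix a graph with both properties and a $G$-matrix $P$ with unit diagonal.

The next step is the argument for the Lovász number of a random graph [9]. For a unit vector $y$, the matrix $X=(y_ip_{i,j}y_j)$ is positive semidefinite with trace 1, and $y^TPy=\operatorname{tr}(XY)\le3\sqrt n$. Hence, for every vertex $v$,

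$$\sum_up_{v,u}^2=(P^2)_{v,v}\le3\sqrt n .$$

An induced path with $L$ edges can therefore be built step by step so that $p_e^2\le6n^{-1/4}$ on each of its edges. For large $n$, (3) bounds the margin by $(5n^{-1/8})^L\le n^{-(\log n)/33}$. $\square$

The sign restriction nevertheless cannot be dropped from Theorem 1. Name the vertices of $H_k$ so that its $t$th cycle is $s_{t-1},a_t,s_t,b_t$. Let $D_k$ arise from $H_k$ by adding all edges $a_tb_t$.

**Theorem 4.** With $n=3k+1$,

$$\lambda_+(D_k)\le2^{-(k-4)/12}\qquad\text{and}\qquad\lambda(D_k)\ge n^{-29}/180 .$$

*Proof.* In any toll system on $D_k$, each of the $k$ four-cycles contains a toll edge. Choosing $a_t$ or $b_t$ accordingly gives an induced path from $s_0$ to $s_k$ of toll at least $k$. The first bound follows from Theorem 1.

On $H_k$ take the highways $s_0a_1s_1\dots a_ks_k$ and the single vertices $b_t$. Give each of the $2k$ toll edges the toll $\log(2k)$. Let $P$ be the attractive $H_k$-matrix from Lemma 2, written as the Gram matrix of linearly independent vectors $w_v$. For $\delta>0$ replace each $w_{b_t}$ by $w_{a_t}+\delta w_{b_t}$. The new Gram matrix $P^\delta$ is a $D_k$-matrix.

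Fix $(ij|K)\notin\langle D_k\rangle$, put $S=N\setminus K$, and let $\delta\to0$ in the geometric form of (1). Suppose first that $ij$ is none of the pairs $a_tb_t$. Each pair that meets $S$ is treated as follows.

- If only one of its vertices lies in $S$, the vector of this vertex tends to $w_{a_t}$. Rename the vertex $a_t$.
- If both lie in $S\setminus ij$, their vectors span the same plane as $w_{a_t}$ and $w_{b_t}$.
- If one is $i$ or $j$ and the other lies in $S\setminus ij$, the vector of the latter tends to $w_{a_t}$. Modulo that vector, the vector of the former is $\pm\delta w_{b_t}$. Rename the former $b_t$ and the latter $a_t$.

By linear independence, $|\rho_{ij|K}|$ computed from $P^\delta$ tends to the partial correlation of the renamed couple computed from $P$.

An induced path of $D_k$ from $i$ to $j$ inside $S$ contains at most one vertex of each pair. The renamed set $S$ contains $a_t$ whenever it meets the $t$th pair. Hence the renamed ends are joined inside it by an induced path of $H_k$ that has no $b_t$ in its interior. The toll of this path is at most $2\log(2k)$. By Lemma 2 and the monotonicity in the proof of Lemma 1, the limit is at least $(2k)^{-28}/(180n)\ge n^{-29}/180$.

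If $ij=a_tb_t$, then both vectors tend to $w_{a_t}$, which lies outside the limit of the span being projected out. Thus $|\rho_{ij|K}|$ tends to 1. As there are finitely many couples, the second bound follows. $\square$

**Remark 3.** By Lemma 5, $\lambda(H_k)$ is exponentially small. Adding edges can thus raise $\lambda$ exponentially, and the necklace in Lemma 5 has to be induced. All results above concern conditioning sets of arbitrary size. The restricted strong faithfulness of [17], which involves fewer couples, is not covered by the upper bounds.

## REFERENCES

[1] A. A. Amini, B. Aragam, and Q. Zhou: On perfectness in Gaussian graphical models. arXiv:1909.01978.

[2] T. Boege, A. D'Alì, T. Kahle, and B. Sturmfels: The geometry of gaussoids. *Found. Comput. Math. 19* (2019), 775–812.

[3] P. G. Doyle and J. L. Snell: *Random Walks and Electric Networks.* Mathematical Association of America, Washington 1984.

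[4] M. Drton, L. Henckel, B. Hollering, and P. Misra: Faithlessness in Gaussian graphical models. arXiv:2404.05306.

[5] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth, and P. Zwiernik: Total positivity in Markov structures. *Ann. Statist. 45* (2017), 1152–1184.

[6] Z. Füredi and J. Komlós: The eigenvalues of random symmetric matrices. *Combinatorica 1* (1981), 233–241.

[7] T. Huynh, G. Joret, P. Micek, M. T. Seweryn, and P. Wollan: Excluding a ladder. *Combinatorica 42* (2022), 405–432.

[8] B. Jones and M. West: Covariance decomposition in undirected Gaussian graphical models. *Biometrika 92* (2005), 779–786.

[9] F. Juhász: The asymptotic behaviour of Lovász' ϑ function for random graphs. *Combinatorica 2* (1982), 153–155.

[10] M. Kalisch and P. Bühlmann: Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res. 8* (2007), 613–636.

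[11] S. Karlin and Y. Rinott: M-matrices as covariance matrices of multinormal distributions. *Linear Algebra Appl. 52/53* (1983), 419–438.

[12] R. Lněnička and F. Matúš: On Gaussian conditional independence structures. *Kybernetika 43* (2007), 327–342.

[13] W. Mader: Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann. 174* (1967), 265–268.

[14] D. M. Malioutov, J. K. Johnson, and A. S. Willsky: Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res. 7* (2006), 2031–2064.

[15] G. Marrelec, A. Giron, and L. Messio: Exponential decay of pairwise correlation in Gaussian graphical models with an equicorrelational one-dimensional connection pattern. arXiv:2011.14614.

[16] D. D. Sleator and R. E. Tarjan: A data structure for dynamic trees. *J. Comput. System Sci. 26* (1983), 362–391.

[17] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu: Geometry of the faithfulness assumption in causal inference. *Ann. Statist. 41* (2013), 436–463.

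[18] J. Zhang and P. Spirtes: Strong faithfulness and uniform consistency in causal inference. In: *Proc. 19th Conference on Uncertainty in Artificial Intelligence*, Morgan Kaufmann, San Francisco 2003, pp. 632–639.
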